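\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\fC}{{\mathfrak C}}
\newcommand{\fW}{{\mathfrak W}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Boundary control of parabolic systems with memory]{Infinite horizon boundary control of parabolic systems with memory: the thresholds for finite cost and for bounded gains}
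\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the infinite horizon quadratic regulator for strongly parabolic second order systems with memory in the principal part. The domain is smooth and bounded, and square integrable Dirichlet controls act on a regular open part of its boundary. The coefficients are smooth in space, the kernel is exponentially integrable in time, and no commutativity is assumed. Among the decay rates smaller than that of the kernel we identify two thresholds $\omega_-\le\omega_+$, determined by ellipticity, the Lopatinskii condition and a Hautus test.

Below $\omega_+$ every initial state has finite cost, and a boundary feedback with memory attains the rate. Above $\omega_+$ some initial state has infinite cost. Below $\omega_-$ finitely many actuators suffice and, under a Dini condition on the kernel, the optimal control is a feedback with bounded gains. Above $\omega_-$ the rate is attained neither by finitely many actuators nor by a feedback with bounded, integrable gains that tolerates input disturbances.

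The thresholds coincide for scalar equations. For a Lam\'e system with a positive kernel we find $\omega_-<0<\omega_+$, a situation which cannot occur in the memoryless parabolic theory.
\end{abstract}

\maketitle

\section{Introduction and main result}

For parabolic equations on a bounded domain, the linear quadratic (LQ) problem with boundary control and infinite horizon is well understood. When the cost penalizes the whole state, three properties are equivalent: every initial state admits a control of finite cost; finitely many boundary actuators stabilize the equation; a feedback whose gain is bounded on the state space stabilizes it. They hold exactly when the non-decaying modes pass the Hautus test, and then the optimal feedback itself has a bounded gain. See \cite[Chapter~2]{LT} and \cite{BT}.

Materials with memory lead to a different class of control systems. Acquistapace and Bucci \cite{AB3} point out that the heat equation with memory and Dirichlet input has the abstract form
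\begin{equation}\label{e:AB}
w'=Aw+Bu+\int_0^t N(t-\sigma)\big[Aw(\sigma)+Bu(\sigma)\big]\,d\sigma ,
\end{equation}
so that it remembers the inputs as well as the state. They solve the finite horizon LQ problem for a model which retains only the memory of the inputs, with a kernel that commutes with the semigroup. Their optimal feedback is a bounded gain on the present state plus an integral over the past inputs. Earlier steps in that direction are \cite{Pa,AB1,AB2}.

We ask how much of this picture survives on the infinite interval, when both memories are kept and the medium may be heterogeneous, anisotropic or vector valued. We consider
\begin{equation}\label{e:pde}
\begin{cases}
w_t=\cA w+\displaystyle\int_0^t\cN(t-\sigma)w(\sigma)\,d\sigma&\text{in }(0,\infty)\times\Omega,\\[1mm]
w=u\ \text{ on }\Gamma_0,\qquad w=0\ \text{ on }\Gamma_1=\partial\Omega\setminus\Gamma_0,\\
w(0)=w_0,
\end{cases}
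\end{equation}
where $\cA$ and $\cN(t)$ are systems of second order differential operators. There are three difficulties.
\begin{itemize}
\item The memory has the same order as $\cA$. After a Laplace transform the problem may cease to be elliptic, and the slow or unstable part of the dynamics need not be finite dimensional.
\item The kernel does not commute with the semigroup, so there is no modal decomposition.
\item The cost involves only $L^2$ norms, so the failure of an elliptic estimate is not in itself an obstruction.
\end{itemize}

We find that a loss of ellipticity in the interior cannot be repaired from the boundary. A failure of the Lopatinskii condition can be repaired, provided the control covers the part of the boundary where it occurs. That repair requires infinitely many actuators and an unbounded gain. The three classical properties therefore separate, and the solvability of a parabolic regulator problem can depend on a geometric condition on $\Gamma_0$.

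We recall the closest earlier work. Da Prato and Lunardi \cite{DL} and Da Prato and Ichikawa \cite{DI} studied stabilizability and quadratic control of abstract parabolic integro-differential equations. For heat and fluid equations with scalar kernels independent of $x$, often exponential ones, stabilization up to a rate dictated by the kernel is obtained in \cite{Mu,LZG,DMM,SAMN,KMR,SN}. Ivanov and Pandolfi \cite{IP} used zeros of the transformed kernel to rule out control to rest. For kernels that depend on $x$, Souza and Vanlaere \cite{SV} recently disproved null controllability under non-vanishing conditions, by means of concentrating data.

The splitting of an essential spectrum into an interior part and a boundary part is due to Grubb and Geymonat \cite{GG} for systems of mixed order, and is familiar from the Cosserat spectrum \cite{Mi}. Geymonat and Valente \cite{GV} used essential spectrum as an obstruction to exact controllability. Our constructions use coprime and spectral factorization, in the spirit of \cite{Vi,CW}, and the theorem of Bochner, Phillips and Allan on one-sided inverses \cite{BP,Al}. We know of no earlier determination of the attainable rates for \eqref{e:pde}, nor of an earlier instance of the separation just described.

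\subsection{Setup}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary $\Gamma$ and outer normal $\nu$. The set $\Gamma_0\subset\Gamma$ is nonempty and relatively open. Its complement $\Gamma_1$, which may be empty, is assumed to be the closure of its relative interior. The unknown takes values in $\mathbb C^m$, and
\[
\cA=\sum_{|\alpha|\le2}a_\alpha(x)\partial^\alpha,\qquad
\cN(t)=\sum_{|\alpha|\le2}n_\alpha(t,x)\partial^\alpha
\]
have $m\times m$ matrix coefficients. We put $a(x,\xi)=\sum_{|\alpha|=2}a_\alpha\xi^\alpha$ and $n(t,x,\xi)=\sum_{|\alpha|=2}n_\alpha\xi^\alpha$. For a Banach space $Y$, we write $L^q_\omega(Y)$ for the functions $f$ with $e^{\omega t}f\in L^q(0,\infty;Y)$. A hat denotes the Laplace transform, $*$ the convolution on $(0,t)$, and $\Pi_\omega=\{\re s>-\omega\}$.

\begin{assumptions}\label{a:main}\
\begin{itemize}
\item[A1.] The $a_\alpha$ are smooth on $\overline\Omega$, and $\re\,\big(a(x,\xi)v\cdot\bar v\big)\ge c_0|\xi|^2|v|^2$ for some $c_0>0$ and all $x\in\overline\Omega$, $\xi\in\mathbb R^d$, $v\in\mathbb C^m$.
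\item[A2.] There is $\omega_N\in(0,\infty]$ such that $n_\alpha\in L^1_\omega(C^j(\overline\Omega))$ for all $j$ and all $\omega<\omega_N$.
\end{itemize}
\end{assumptions}

The following further condition is used only for the optimal synthesis in S3 below.
\begin{itemize}
\item[A3.] For every $\omega<\omega_N$, the functions $n^\omega_\alpha=e^{\omega t}n_\alpha$, extended by zero to $t<0$, satisfy
\[
\int_0^1\|n^\omega_\alpha(\cdot-\sigma)-n^\omega_\alpha\|_{L^1(\mathbb R;C^2(\overline\Omega))}\,\frac{d\sigma}{\sigma}<\infty .
\]
\end{itemize}
It allows jumps, and singularities $t^{-\theta}$ with $\theta<1$.

Set $H=L^2(\Omega)^m$, $U=L^2(\Gamma_0)^m$ and $D=(H^2\cap H^1_0)(\Omega)^m$. Elements of $U$ are extended by zero to $\Gamma$. The pairings $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\Gamma$ are \emph{bilinear}, and $\top$ denotes transposition. Define $A,N(t)\in\cL(H,D')$ and $B\in\cL(U,D')$ by
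\[
\langle Aw,z\rangle=\langle w,\cA^\top z\rangle,\quad
\langle N(t)w,z\rangle=\langle w,\cN(t)^\top z\rangle,\quad
\langle Bu,z\rangle=-\langle a(\cdot,\nu)u,\partial_\nu z\rangle_\Gamma ,
\]
and put $k(t)=a(\cdot,\nu)^{-1}n(t,\cdot,\nu)\in\cL(U)$. By Green's formula, the weak form of \eqref{e:pde} is
\begin{equation}\label{e:state}
w'=Aw+Bu+N*w+B(k*u),\qquad w(0)=w_0 .
\end{equation}
When $\cN(t)$ is a scalar multiple of $\cA=\Delta$, this is \eqref{e:AB}. For $w_0\in H$ and $u\in L^2_{\rm loc}([0,\infty);U)$ there is a unique solution in $L^2_{\rm loc}([0,\infty);H)$; see Lemma~\ref{l:laplace}.

\begin{problem}[The regulator at rate $\omega$]\label{p:lq}
Given $w_0\in H$, minimize
\[
J_\omega(u)=\int_0^\infty e^{2\omega t}\big(\|w(t)\|_H^2+\|u(t)\|_U^2\big)\,dt
\]
subject to \eqref{e:state}.
\end{problem}

The \emph{finite cost condition} holds at rate $\omega$ if every $w_0\in H$ admits a control with $J_\omega(u)<\infty$. By weak compactness, this means that the finite horizon minima stay bounded as the horizon grows.

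A \emph{feedback with bounded gains} at rate $\omega$ is a law
\begin{equation}\label{e:feedback}
u(t)=F_0w(t)+\int_0^tF(t-\sigma)w(\sigma)\,d\sigma+\int_0^tG(t-\sigma)u(\sigma)\,d\sigma+v(t),
\end{equation}
with $F_0\in\cL(H,U)$, $F\in L^1_\omega(\cL(H,U))$ and $G\in L^1_\omega(\cL(U))$. Here $v$ is an input disturbance. The law is \emph{stabilizing} if the closed loop solution $(w,u)$ belongs to $L^2_\omega(H\oplus U)$ for all $w_0\in H$ and $v\in L^2_\omega(U)$.

\subsection{Main results}

For $s\in\Pi_{\omega_N}$ set
\[
P(s)=s-\cA-\widehat\cN(s),\qquad Q(s)=P(s)^\top,\qquad p(s,x,\xi)=a(x,\xi)+\hat n(s,x,\xi).
\]
For $x\in\Gamma$ and a nonzero tangent vector $\eta$ at $x$, the \emph{half-line operator} of $P(s)$ is
\[
L(s,x,\eta)=p(s,x,\eta+i\nu\,\partial_\tau)\colon (H^2\cap H^1_0)(0,\infty)^m\longrightarrow L^2(0,\infty)^m .
\]
Its invertibility is the Lopatinskii condition for the Dirichlet problem. We introduce the following subsets of $\Pi_{\omega_N}$, where $\Gamma'$ is a closed subset of $\Gamma$:
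\begin{align*}
\Sigma_e&=\{s:\ \det p(s,x,\xi)=0\text{ for some }x\in\overline\Omega,\ \xi\in\mathbb R^d\setminus\{0\}\},\\
\Sigma_b(\Gamma')&=\{s:\ L(s,x,\eta)\text{ is not injective for some }x\in\Gamma'\text{ and some }\eta\},\\
\Sigma_u&=\{s:\ Q(s)z=0\text{ and }\partial_\nu z|_{\Gamma_0}=0\text{ for some }z\in D\setminus\{0\}\}.
\end{align*}
With $\rho(\Sigma)=\sup\{\omega<\omega_N:\ \Pi_\omega\cap\Sigma=\emptyset\}$, the two thresholds are
\begin{equation}\label{e:thresholds}
\omega_+=\rho\big(\Sigma_e\cup\Sigma_b(\Gamma_1)\cup\Sigma_u\big),\qquad
\omega_-=\rho\big(\Sigma_e\cup\Sigma_b(\Gamma)\cup\Sigma_u\big).
\end{equation}
Thus $\omega_-\le\omega_+\le\omega_N$. Finally, let $\gamma$ be the trace on $\Gamma$, and let
\[
X=\{w\in H^2(\Omega)^m:\ \gamma w=0\text{ on }\Gamma_1\},\qquad
V=\{g\in H^{3/2}(\Gamma)^m:\ g=0\text{ on }\Gamma_1\}.
\]

\begin{theorem}[Main results]\label{t:main}
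Let Assumptions~\ref{a:main} hold, and let $\omega<\omega_N$.
\begin{enumerate}
\item[\textbf{S1.}] If $\omega<\omega_+$, the finite cost condition holds. Problem~\ref{p:lq} has a unique optimal pair, which depends linearly and continuously on $w_0$.

\item[\textbf{S2.}] If $\omega<\omega_+$, there is a kernel $F(t)=e^{-ct}\sum_{j=0}^Jt^jF^{(j)}$, with $c>\omega$ and $F^{(j)}\in\cL(X,V)$, which has the following property. Let $w_0\in H^1_0(\Omega)^m$ and $v,v'\in L^2_\omega(V)$, $v(0)=0$. Then \eqref{e:pde} with $u=F*w+v$ has a unique solution in $L^2_{\rm loc}(X)\cap H^1_{\rm loc}(H)$, and
\[
\|w\|_{L^2_\omega(X)}+\|w'\|_{L^2_\omega(H)}\le C\big(\|w_0\|_{H^1}+\|v\|_{L^2_\omega(V)}+\|v'\|_{L^2_\omega(V)}\big).
\]

\item[\textbf{S3.}] If $\omega<\omega_-$, there is a stabilizing feedback with bounded gains whose ranges lie in one finite dimensional subspace of $C_c^\infty(\Gamma_0)^m$. If {\rm A3} also holds, there is a stabilizing feedback with bounded gains which, for $v=0$, generates the optimal pair for every $w_0$.

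\item[\textbf{S4.}] If $\omega>\omega_+$, the finite cost condition fails.

\item[\textbf{S5.}] If $\omega>\omega_-$, no feedback with bounded gains is stabilizing. Moreover, for every finite dimensional subspace $U_0\subset U$ there is $w_0\in H$ such that $J_\omega(u)=\infty$ for all $U_0$-valued controls.
\end{enumerate}
\end{theorem}

For a single equation the classical picture survives.

\begin{corollary}\label{c:scalar}
If $m=1$, then $\omega_-=\omega_+$. If in addition $a(x,\xi)$ is real and $n(t,x,\xi)=\kappa(t,x)a(x,\xi)$, then, whatever $\Gamma_0$ and the lower order terms are,
\[
\omega_-=\omega_+=\rho\big(\{s:\ 1+\hat\kappa(s,x)=0\text{ for some }x\in\overline\Omega\}\big).
\]
\end{corollary}

For systems it does not. Consider a viscous medium with a relaxing bulk viscosity: $m=d$, $0\le b\in C^\infty(\overline\Omega)$, and
\begin{equation}\label{e:lame}
w_t=\Delta w+\tfrac18\nabla\big(\dv w+\kappa*\dv w\big),\qquad
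\kappa(t,x)=e^{-t}\big(3b+3b^2t+\tfrac12b^3t^2\big).
\end{equation}
Here A1--A3 hold with $\omega_N=1$.

\begin{corollary}\label{c:lame}
For \eqref{e:lame}, with the convention $\max_\emptyset b=0$,
\[
\omega_+=1-\vartheta\max_{\Gamma_1}b,\qquad \omega_-=1-\vartheta\max_{\Gamma}b,\qquad
\vartheta=\frac{2^{1/3}-1}{(2^{1/3}-1)^2+3\cdot2^{2/3}}=0.0538\ldots
\]
In particular, let $b\equiv20$ and $\omega=0$. Then the finite cost condition holds if and only if $\Gamma_0=\Gamma$. Even in that case it fails for every finite set of actuators, and no feedback with bounded gains is stabilizing.
\end{corollary}

\begin{remark}
We do not decide the finite cost condition at $\omega=\omega_+$, nor the properties in S5 at $\omega=\omega_-$. The optimal law in S3 comes from a factorization, and no Riccati equation is derived. The feedback in S2 is not claimed to be optimal. Rates beyond $\omega_N$ are treated only for exponential kernels, in Remark~\ref{r:prony}.
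\end{remark}

\subsection{An outline of the paper}

Section~\ref{s:pre} shows that $P(s)$ maps $X$ onto $H$ when $\re s>-\omega_+$, although its Dirichlet problem need not be Fredholm there. Section~\ref{s:pos} turns this pointwise information into causal feedback laws. Section~\ref{s:neg} proves the negative statements, by integrating wave packets along a circle in the Laplace variable. The corollaries are proved in Section~\ref{s:ex}. The Appendix contains two facts on operator valued functions.

\section{Prerequisite results}\label{s:pre}

Multiplication of $(w,u)$ by $e^{\omega t}$ replaces $\cA$ by $\cA+\omega$, $\cN(t)$ by $e^{\omega t}\cN(t)$, and $P(s)$ by $P(s-\omega)$. In Sections \ref{s:pre}--\ref{s:neg} we therefore assume $\omega=0<\omega_N$, and we write $\Pi=\Pi_0$.

The Dirichlet realizations of $\cA$ and $\cA^\top$ have domain $D$ and generate analytic semigroups. Fix $c>1$ so large that $A_c=A-c$ satisfies
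\begin{equation}\label{e:sg}
\|e^{tA_c}\|_{\cL(H)}+t\|e^{tA_c}\|_{\cL(D',H)}+t^{3/4}\|e^{tA_c}B\|_{\cL(U,H)}\le Ce^{-t}.
\end{equation}
The last bound follows by duality from $\|\partial_\nu z\|^2_{L^2(\Gamma)}\le C\|z\|_{H^1}\|z\|_{H^2}$. Put $\lambda(s)=(s+c)^{-1}$ and $R_c(s)=(s-A_c)^{-1}$. For $\re s\ge0$,
\begin{equation}\label{e:res}
\|R_c(s)\|_{\cL(H,D)}+\|R_c(s)\|_{\cL(D',H)}+|s+c|\,\|R_c(s)\|_{\cL(H)}\le C .
\end{equation}
By the Riemann--Lebesgue lemma, $R_c(s)B$, $\hat N(s)$ and $\widehat\cN(s)$ tend to zero in norm as $|s|\to\infty$ in $\overline\Pi$. Hence, for large $|s|$ in $\overline\Pi$, there exists
\begin{equation}\label{e:R}
R(s)=(s-A-\hat N(s))^{-1}=(I-cR_c-R_c\hat N)^{-1}R_c\in\cL(D',H).
\end{equation}
Note that $s-A-\hat N(s)$ is the transpose of $Q(s)\colon D\to H$.

Define $\bP(s)\colon H\oplus U\to D'$ by $\bP(s)(w,u)=(s-A-\hat N(s))w-B(I+\hat k(s))u$, that is,
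\begin{equation}\label{e:weak}
\langle\bP(s)(w,u),z\rangle=\langle w,Q(s)z\rangle+\langle p(s,\cdot,\nu)u,\partial_\nu z\rangle_\Gamma,\qquad z\in D .
\end{equation}
Green's formula gives $\bP(s)(w,\gamma w)=P(s)w$ for $w\in X$.

\begin{lemma}\label{l:laplace}\
\begin{enumerate}
\item[(i)] Equation \eqref{e:state}, alone or coupled with \eqref{e:feedback}, has a unique locally square integrable solution. It depends continuously on the data on bounded intervals.
\item[(ii)] A pair $(w,u)\in L^2(0,\infty;H\oplus U)$ solves \eqref{e:state} if and only if $\bP(s)(\hat w(s),\hat u(s))=w_0$ in $\Pi$.
\item[(iii)] Let $U_0\subset U$ be a closed subspace. If every $w_0$ admits a $U_0$-valued control of finite cost, then the optimal pair among such controls exists, is unique, and is a bounded linear function of $w_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:R}, in a half-plane far to the right $R(s)$ is bounded in $\cL(D',H)$ and is $O(1/|s|)$ in $\cL(H)$, while $R(s)B$ is small. In such a half-plane
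\begin{equation}\label{e:loop}
\Lambda(s)=\big[I-\hat G-(F_0+\hat F)RB(I+\hat k)\big]^{-1}
\end{equation}
exists and is bounded. The Paley--Wiener theorem gives unique solvability in $L^2_{-\sigma}$ for large $\sigma$, also with a $D'$-valued forcing term, and the solution operators are causal. Truncation in time gives (i). Statement (ii) is the Laplace transform of \eqref{e:state}.

In (iii), the pairs of finite cost with datum $w_0$ form a translate of a fixed closed subspace of $L^2$. Its element of least norm is linear in $w_0$, and is continuous by the closed graph theorem.
\end{proof}

\begin{lemma}\label{l:half}
Suppose that $\Pi_{\omega'}\cap\Sigma_e=\emptyset$ for some $\omega'\le\omega_N$. For $s\in\Pi_{\omega'}$ the half-line operators of $P(s)$ and of $Q(s)$ are Fredholm of index zero. For fixed $x,\eta$, their inverses are meromorphic in $s$. The operator of $P(s)$ at $(x,\eta)$ is invertible if and only if that of $Q(s)$ at $(x,-\eta)$ is.
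\end{lemma}

\begin{proof}
By ellipticity and the Fourier transform, the differential expression defining $L$ maps $H^2(0,\infty)^m$ onto $L^2(0,\infty)^m$, and its kernel is finite dimensional. Hence $L$ is Fredholm. For large $\re s$ it is coercive on $H^1_0$ by A1, hence invertible. The same holds for $Q(s)$, and the analytic Fredholm theorem gives the first two claims.

The two operators in the last claim are formal transposes of each other. If one is onto, the other is injective, and therefore invertible.
\end{proof}

\begin{lemma}\label{l:ell}
Let $\cM$ be $\overline\Omega$, a flat torus, or a slab $\mathbb T^{d-1}\times[0,1]$, and let $D(\cM)=H^2\cap H^1_0$. Let $P$ be a second order elliptic system with smooth coefficients on $\cM$, and let $Q=P^\top$. Suppose that all half-line operators of $P$ and $Q$ are invertible.

Then $P$ and $Q$ are Fredholm from $D(\cM)$ to $L^2$. Moreover, let $z\in L^2$ satisfy $\langle Pw,z\rangle=\langle w,g\rangle$ for all $w\in D(\cM)$. If $g\in H^{-1}$, then $z\in H^1_0$. If $g\in L^2$, then $z\in D(\cM)$.
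\end{lemma}

\begin{proof}
By the classical theory \cite[Section~20.1]{Ho}, both operators are Fredholm, and their kernels and the annihilators of their ranges consist of smooth functions. By Green's formula, the annihilator of the range of either operator is the kernel of the other.

If $g\in L^2$, then $g$ annihilates $\ker P$. So $g=Qz_1$ with $z_1\in D(\cM)$, and $z-z_1\in\ker Q$. This proves the last claim, and shows that $P$ and $Q$ are mutual transposes as closed operators in $L^2$.

Their Moore--Penrose inverses $R_P$ and $R_Q$ are then mutual transposes. Thus $R_Q$ is bounded from $L^2$ to $D(\cM)$ and from $D(\cM)'$ to $L^2$. By interpolation it is bounded from $H^{-1}$ to $H^1_0$. Since $z-R_Qg$ annihilates the range of $P$, it lies in $\ker Q$, and the remaining claim follows.
\end{proof}

\begin{proposition}\label{p:onto}
If $\re s>-\omega_+$, then $P(s)$ maps $X$ onto $H$.
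\end{proposition}

\begin{proof}
We drop $s$, and extend the coefficients smoothly beyond $\overline\Omega$.

\textbf{1. Local models.} Let $x_0\in\Omega\cup\Gamma_0$. Freezing the coefficients outside a small ball, we obtain an elliptic operator on a torus which equals $P$ in a neighbourhood of $x_0$. We take that neighbourhood disjoint from $\Gamma_1$.

Let $x_0\in\Gamma_1$. We flatten the boundary by normal coordinates and freeze the coefficients in the same way. This gives an operator on a slab, with $x_0$ on the lower face. By Lemma~\ref{l:half}, and since the ball is small, the half-line operators of this operator and of its transpose are invertible on the lower face. They are invertible on the upper face too: the principal symbol is even, so reversing the normal amounts to reversing $\eta$. Thus Lemma~\ref{l:ell} applies to every local model.

\textbf{2. The range is closed.} Cover $\overline\Omega$ by finitely many of these neighbourhoods. Take a subordinate partition of unity $\chi_j$, and cutoffs $\tilde\chi_j$ in the same neighbourhoods which equal $1$ near $\operatorname{supp}\chi_j$. Let $R_j$ be the Moore--Penrose inverse of the $j$-th model. For $f\in H$, extended by zero, set
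\[
\mathcal Rf=\sum_j\tilde\chi_jR_j(\chi_jf)\big|_\Omega .
\]
Each summand is in $H^2$ and vanishes on $\Gamma_1$, so $\mathcal R\in\cL(H,X)$. The operator $P\mathcal R-I$ is a sum of finite rank terms and of the compact terms $[P,\tilde\chi_j]R_j\chi_j$. Hence $PX$ is closed and has finite codimension.

\textbf{3. The range is dense.} Let $z\in H$ annihilate $PX$. Near a point of $\Omega\cup\Gamma_0$, the extension of $z$ by zero solves $Qz=0$ in distributions, so it is smooth. In particular $z=\partial_\nu z=0$ on $\Gamma_0$.

Let $\chi$ be a cutoff near a point of $\Gamma_1$. For $w$ in the Dirichlet domain of the slab,
\[
\langle Pw,\chi z\rangle=-\langle[P,\chi]w,z\rangle ,
\]
where we absorb the smooth Jacobian in $z$. The right side is bounded on $H^1_0$, so $\chi z\in H^1_0$ by Lemma~\ref{l:ell}. With a smaller cutoff, an integration by parts now shows that the right side is bounded on $L^2$, so $\chi z\in H^2\cap H^1_0$.

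Altogether $z\in D$, $Qz=0$ and $\partial_\nu z|_{\Gamma_0}=0$. Since $s\notin\Sigma_u$, we get $z=0$.
\end{proof}

\section{Towards the feedback formulas. Proof of statements S1., S2. and S3.}\label{s:pos}

We use two classes of operator valued functions. The class $\fC$ consists of the functions which are holomorphic in $\Pi$ and norm continuous on $\overline\Pi\cup\{\infty\}$. The class $\fW\subset\fC$ consists of the constants plus Laplace transforms of Bochner integrable kernels.

\subsection{Stabilization up to the upper threshold}

Let $\omega_+>0$. Fix a bounded lifting $E\colon V\to X$ of the trace, and put
\[
\Phi(s)(f,g)=R_c(s)f+\lambda(s)Eg .
\]
This is an isomorphism of $H\oplus V$ onto $X$, and
\[
\lambda\Phi^{-1}w=\big((I-\lambda A)(w-E\gamma w),\ \gamma w\big)
\]
is a polynomial of degree one in $\lambda$. Consider
\[
T=P\Phi=\big[\,I-cR_c-\widehat\cN R_c\quad\ \lambda PE\,\big]\colon H\oplus V\to H .
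\]
By \eqref{e:res}, $T\in\fC$ and $T(\infty)=[I\ \ E]$. By Proposition~\ref{p:onto}, $T(s)$ is onto for $\re s\ge0$. Lemma~\ref{l:completion} gives a polynomial $S_0$ in $\lambda$ without constant term such that, with $S=[0\ \ I]-S_0$, the function $\binom TS$ is invertible in $\fC$.

The product $S_0\,\lambda\Phi^{-1}$ is a polynomial in $\lambda$ without constant term, with coefficients in $\cL(X,V)$. It is thus the transform $\hat F$ of a kernel of the form required in S2, and $\lambda S\Phi^{-1}=\gamma-\hat F$. Consequently the problem
\begin{equation}\label{e:closed}
P(s)\hat w=\hat f,\qquad \gamma\hat w=\hat F(s)\hat w+\hat v
\end{equation}
has the unique solution $\hat w=\Phi\binom TS^{-1}(\hat f,(s+c)\hat v)$ in $X$. The solution operator is holomorphic in $\Pi$, and
\begin{equation}\label{e:est}
\|\hat w\|_X+|s+c|\big(\|\hat w\|_H+\|\gamma\hat w\|_V\big)\le C\big(\|\hat f\|_H+|s+c|\,\|\hat v\|_V\big).
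\end{equation}

\begin{proof}[Proof of S1]
Take $\hat f\equiv w_0$ and $\hat v=0$. By \eqref{e:est}, $(\hat w,\gamma\hat w)$ is $O(|s+c|^{-1})$ in $H\oplus U$. So it is the transform of a square integrable pair, and $\bP(s)(\hat w,\gamma\hat w)=w_0$. Apply Lemma~\ref{l:laplace}(ii) and (iii).
\end{proof}

\begin{proof}[Proof of S2]
For $w_0=0$, existence and the estimate follow from \eqref{e:est} and the Paley--Wiener theorem, even with a forcing term $f\in L^2(0,\infty;H)$.

For general $w_0\in H^1_0$, subtract the solution $w^0\in L^2(0,\infty;D)\cap H^1(0,\infty;H)$ of the ordinary Dirichlet heat equation with datum $w_0$. This produces such a forcing term and replaces $v$ by $v+F*w^0$, which is again admissible.

For uniqueness, let $w$ solve the problem with zero data. Then $\gamma w=F*w$ belongs to $H^1_{\rm loc}(V)$ and vanishes at $t=0$. Multiply $w$ by a compactly supported cutoff in time which equals $1$ on $[0,t_1]$. The product solves the problem with admissible data $f,v$ supported in $t\ge t_1$. The solution operator of \eqref{e:closed} is causal, so $w=0$ on $[0,t_1]$.
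\end{proof}

\subsection{Finitely many actuators}

Let $\omega_->0$. By Lemmas \ref{l:half} and \ref{l:ell}, $Q(s)\colon D\to H$ is Fredholm in $\Pi_{\omega_-}$. By \eqref{e:R} and the analytic Fredholm theorem, it is invertible in $\overline\Pi$ except at finitely many points $s_j$.

The map $z\mapsto p(s_j,\cdot,\nu)^\top\partial_\nu z|_{\Gamma_0}$ is injective on the finite dimensional space $\ker Q(s_j)$, since $s_j\notin\Sigma_e\cup\Sigma_u$. Choose a finite dimensional $U_0\subset C_c^\infty(\Gamma_0)^m$ which is annihilated by no nonzero element of any of these images. By \eqref{e:weak}, $\bP(s)$ maps $H\oplus U_0$ onto $D'$ for all $s\in\overline\Pi$.

For the rest of this section we set
\begin{equation}\label{e:T}
T=R_c\bP=\big[\,I-cR_c-R_c\hat N\quad\ -R_cB(I+\hat k)\,\big]\colon H\oplus U\to H .
\end{equation}
Then $T\in\fC$, $T(\infty)=[I\ \ 0]$, and the state equation reads $T(\hat w,\hat u)=R_cw_0$. Apply Lemma~\ref{l:completion} to the restriction of $T$ to $H\oplus U_0$, and write the resulting row as $S=[-\hat F\ \ I-\hat G]$.

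Let $\pi$ be the orthogonal projection onto $U_0$. The loop closed by $u=F*w+G*\pi u+v$ is equivalent to $(I-\pi)u=(I-\pi)v$ together with
\[
T(\hat w,\pi\hat u)=R_cw_0+R_cB(I+\hat k)(I-\pi)\hat v,\qquad S(\hat w,\pi\hat u)=\pi\hat v .
\]
The right sides are transforms of $L^2$ functions, and $\binom TS^{-1}$ is bounded and holomorphic. So the feedback is stabilizing. This proves the first part of S3.

\subsection{The optimal feedback}

Assume also A3. Then $T$ in \eqref{e:T} belongs to $\fW$. By \eqref{e:sg}, only $R_c\hat N$ has to be checked. With $N$ extended by zero, its kernel is
\[
\int_0^\infty e^{\sigma A_c}\big[N(t-\sigma)-N(t)\big]\,d\sigma-A_c^{-1}N(t),
\]
which is integrable in $\cL(H)$ by A3 and \eqref{e:sg}.

This argument, and the surjectivity of $T(s)$, remain valid on $\overline\Pi_\varepsilon$ for small $\varepsilon>0$. Apply Lemma~\ref{l:completion} in $\fW$ on that half-plane, now with the whole space $U$. We obtain $S,M_1,M_2\in\fW$, with kernels in $L^1_\varepsilon$, such that
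\[
\binom TS^{-1}=[M_1\ \ M_2],\qquad S(\infty)=[0\ \ I],\quad M_1(\infty)=\binom I0,\quad M_2(\infty)=\binom0I .
\]
Since $SM_2=I$, the function $M_2^*M_2$ is uniformly positive on $i\mathbb R$. Let $\Xi$ be its factor from Lemma~\ref{l:factor}. Replacing $M_2$ by $M_2\Xi$ and $S$ by $\Xi^{-1}S$, we keep the relations above in $\fW$ and obtain $M_2^*M_2=I$ on $i\mathbb R$.

The pairs of finite cost with $w_0=0$ have the transforms $M_2\hat v$, $v\in L^2(0,\infty;U)$. So a pair $y=(w,u)$ of finite cost with datum $w_0$ is optimal if and only if $M_2^*\hat y$ is the two-sided transform of a function vanishing for $t>0$. From $\hat y=M_1T\hat y+M_2S\hat y$ we get
\[
M_2^*\hat y=M_2^*M_1R_cw_0+S\hat y .
\]
The function $M_2^*M_1$ vanishes at infinity, so it is the two-sided transform of some $K\in L^1(\mathbb R;\cL(H,U))$. For $t>0$ the inverse transform of $M_2^*M_1R_cw_0$ equals
\[
\int_0^tK(\sigma)e^{(t-\sigma)A_c}w_0\,d\sigma+K_0e^{tA_c}w_0,\qquad
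K_0=\int_0^\infty K(-\sigma)e^{\sigma A_c}\,d\sigma .
\]
Let $K_+$ be the restriction of $K$ to $t>0$, and recall that $R_cw_0=T\hat y$. The optimality condition becomes
\[
S_{\rm opt}\,\hat y=0,\qquad S_{\rm opt}=S+(K_0+\hat K_+)T\in\fW .
\]
Since $S_{\rm opt}(\infty)=[K_0\ \ I]$, the equation $S_{\rm opt}\hat y=\hat v$ is a law \eqref{e:feedback} with $F_0=-K_0$. The function $\binom T{S_{\rm opt}}$ is obtained from $\binom TS$ by a row operation, so it is invertible in $\fW$. The law is therefore stabilizing, and for $v=0$ its solution is the optimal pair. This completes the proof of S3. \qed

\section{Sharpness of the two thresholds. Proofs of the statements S4.--S5.}\label{s:neg}

Throughout this section we suppose that a bounded linear map assigns to each $w_0\in H$ a solution $(w,u)\in L^2(0,\infty;H\oplus U)$ of \eqref{e:state}. Such a map exists if the finite cost condition holds, with or without the restriction to $U_0$, by Lemma~\ref{l:laplace}(iii). It also exists if there is a stabilizing feedback, by the closed graph theorem.

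Write $\hat w(s)=W(s)w_0$ and $\hat u(s)=\Psi(s)w_0$. Then $W$ and $\Psi$ are holomorphic in $\Pi$, with values in $\cL(H)$ and $\cL(H,U)$, and
\begin{equation}\label{e:bezout}
\langle f,z\rangle=\langle W(s)f,Q(s)z\rangle+\langle p(s,\cdot,\nu)\Psi(s)f,\partial_\nu z\rangle_\Gamma,
\qquad f\in H,\ z\in D,\ s\in\Pi .
\end{equation}
It follows at once that $\Pi\cap\Sigma_u=\emptyset$.

For a fixed $s$, identity \eqref{e:bezout} only gives an estimate with a loss of two derivatives, and many non-elliptic operators satisfy such an estimate. The obstructions below come from the holomorphic dependence on $s$.

\subsection{The interior obstruction}

\begin{proposition}\label{p:int}
$\Pi\cap\Sigma_e=\emptyset$.
\end{proposition}

\begin{proof}
Let $\det p(s_0,x_0,\xi)=0$ with $s_0\in\Pi$. Write
\[
h^2e^{-ix\cdot\xi/h}\,Q(s)\,e^{ix\cdot\xi/h}=L_0+hL_1+h^2L_2,\qquad L_0=p(s,x,\xi)^\top .
\]
At $x=x_0$ the matrix $L_0$ is invertible for large $s$, so $L_0^{-1}$ has a pole at $s_0$. Choose a small circle $\cC$ centred at $s_0$, an integer $j\ge0$ and $g\in\mathbb C^m$ such that
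\[
\psi(x)=\oint_\cC(s-s_0)^jL_0(s,x)^{-1}g\,ds
\]
is nonzero at $x_0$. Then $\psi$ is defined and nonzero near $x_0$. Take $0\ne\chi\in C_c^\infty(\Omega)$ supported there, and for $s\in\cC$ set
\begin{equation}\label{e:wkb}
\phi_0=\chi L_0^{-1}g,\qquad \phi_1=-L_0^{-1}L_1\phi_0,\qquad \phi_2=-L_0^{-1}(L_1\phi_1+L_2\phi_0).
\end{equation}
The function $z_h(s)=e^{ix\cdot\xi/h}(\phi_0+h\phi_1+h^2\phi_2)$ satisfies
\[
Q(s)z_h(s)=h^{-2}e^{ix\cdot\xi/h}\chi g+O(h)\quad\text{in }H .
\]
Insert $z_h(s)$ in \eqref{e:bezout}, multiply by $(s-s_0)^j$, and integrate over $\cC$. There is no boundary term. The leading term of $Qz_h$ does not depend on $s$, so it contributes nothing, by Cauchy's theorem. Hence $\oint_\cC(s-s_0)^jz_h\,ds$ has norm $O(h)$ in $H$. But this norm tends to $\|\chi\psi\|_H>0$, a contradiction.
\end{proof}

\subsection{Surface wave packets}

By Proposition~\ref{p:int}, Lemma~\ref{l:half} applies in $\Pi$.

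\begin{lemma}\label{l:packets}
Let $s_0\in\Pi$, and suppose that $L(s_0,x_0,\eta_0)$ is not injective. Let $\cC$ be a sufficiently small circle centred at $s_0$. There are an annulus around $\cC$, an integer $j\ge0$ and a neighbourhood $O$ of $x_0$ in $\Gamma$ with the following property.

For $\chi\in C_c^\infty(O)$ and small $h>0$ there are $z_h(s)\in D$, holomorphic in the annulus and linear in $\chi$, and $g_h\in H$, independent of $s$, such that
\begin{gather}
\|Q(s)z_h(s)-g_h\|_H\le Ch\|\chi\|_{H^4},\label{e:p1}\\
\operatorname{supp}\partial_\nu z_h(s)\subset\operatorname{supp}\chi,\qquad
\|\partial_\nu z_h(s)\|_{L^2(\Gamma)}\le Ch^{-3/2}\|\chi\|_{H^4}.\label{e:p2}
\end{gather}
Moreover $\zeta_h=\oint_\cC(s-s_0)^jz_h(s)\,ds$ satisfies
\begin{equation}\label{e:p3}
\|\zeta_h\|_H\ge C^{-1}\|\chi\|_{L^2}-Ch\|\chi\|_{H^4},\qquad
\|\zeta_h\|_H+h^{-2}\|\zeta_h\|_{D'}\le C\|\chi\|_{H^4}.
\end{equation}
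The constant $C$ does not depend on $s$, $h$ or $\chi$.
\end{lemma}

\begin{proof}
Use normal coordinates $(y,r)$ near $x_0$, where $y\in\mathbb R^{d-1}$ and $r$ is the distance to $\Gamma$. Choose $\eta$ so that the gradient of $y\cdot\eta$ at $x_0$ is $-\eta_0$. Put $\tau=r/h$ and expand the coefficients in powers of $r=h\tau$. Then
\[
h^2e^{-iy\cdot\eta/h}\,Q(s)\,e^{iy\cdot\eta/h}=L_0+hL_1+h^2L_2+h^3L_{3,h}.
\]
Here $L_0=L_0(s,y)$ is a half-line operator of $Q(s)$. For $l=1,2$, the differential operator $L_l$ has order at most $l$ in $y$, and its coefficients are polynomials in $\tau$. The operator $L_{3,h}$ has order two, and its coefficients are $O((1+\tau)^3)$.

By Lemma~\ref{l:half}, $L_0(s,x_0)^{-1}$ has a pole at $s_0$. So there are $j\ge0$ and $g\in C_c^\infty(0,\infty)^m$ such that
\[
\psi(y,\cdot)=\oint_\cC(s-s_0)^jL_0(s,y)^{-1}g\,ds
\]
is nonzero at $x_0$. Choose $O$ and the annulus so small that $L_0(s,y)$ is invertible on their closures and $\|\psi(y,\cdot)\|_{L^2}$ is bounded below on $O$.

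The operator $L_0^{-1}$ preserves the smooth functions on $[0,\infty)$ which decay rapidly with all derivatives, and it does so smoothly in $y$ and holomorphically in $s$. Indeed, for each $l$, conjugation by $(1+\delta\tau)^l$ is a small perturbation of $L_0$ when $\delta$ is small, and higher $\tau$-derivatives are read off the equation.

We can therefore define $\phi_0,\phi_1,\phi_2$ by \eqref{e:wkb}, with $\chi=\chi(y)$. They vanish at $\tau=0$ and involve at most two derivatives of $\chi$. With a fixed cutoff $\theta(r)$ equal to $1$ near $r=0$, set
\[
z_h=h^{-1/2}\theta(r)e^{iy\cdot\eta/h}(\phi_0+h\phi_1+h^2\phi_2)(y,r/h),\qquad
g_h=h^{-5/2}\theta(r)e^{iy\cdot\eta/h}\chi(y)g(r/h).
\]
The map $\phi\mapsto h^{-1/2}\phi(y,r/h)$ is an isometry from $L^2(dy\,d\tau)$ to $L^2(dy\,dr)$, and the errors caused by $\theta$ are $O(h^\infty)$. This gives \eqref{e:p1}, \eqref{e:p2} and the bounds on $\|\zeta_h\|_H$, since the leading amplitude of $\zeta_h$ is $\chi\psi$. For the bound in $D'$, pair $\zeta_h$ with an element of $D$ and integrate by parts twice in $y$.
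\end{proof}

Insert $z=z_h(s)$ and $f=\overline{\zeta_h}$ in \eqref{e:bezout}, multiply by $(s-s_0)^j$ and integrate. The term containing $g_h$ drops out as before, and \eqref{e:p1} yields
\begin{equation}\label{e:key}
\|\zeta_h\|_H^2\le Ch\|\chi\|_{H^4}\|\zeta_h\|_H+\Big|\oint_\cC I_h(s)\,ds\Big|,
\end{equation}
where
\[
I_h(s)=(s-s_0)^j\big\langle p(s,\cdot,\nu)\Psi(s)\overline{\zeta_h},\,\partial_\nu z_h(s)\big\rangle_\Gamma .
\]
In each case below we make the last integral negligible, which contradicts \eqref{e:p3}.

\subsection{The boundary obstructions}

\begin{proof}[Proof of S4]
Suppose that $\omega_+<0$ and that the finite cost condition holds. Since $\Pi$ meets neither $\Sigma_u$ nor $\Sigma_e$, it meets $\Sigma_b(\Gamma_1)$. Apply Lemma~\ref{l:packets} with $x_0\in\Gamma_1$. The set $O$ meets the interior of $\Gamma_1$, and we fix $\chi\ne0$ supported in that intersection. Then $I_h=0$ by \eqref{e:p2}. So \eqref{e:key} gives $\|\zeta_h\|_H=O(h)$, contrary to \eqref{e:p3}.
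\end{proof}

\begin{proof}[Proof of S5: finitely many actuators]
Suppose that $\omega_-<0$ and that every $w_0$ has a $U_0$-valued control of finite cost, where $U_0$ has the basis $e_1,\dots,e_q$. We may then take $\Psi(s)$ with range in $U_0$. As above, $\Pi$ meets $\Sigma_b(\Gamma)$, and Lemma~\ref{l:packets} applies.

Let $\ell=\lfloor h^{-1/8}\rfloor$, and let $s_1,\dots,s_\ell$ be equally spaced points of $\cC$. Place in $O$ a family of $\ell q+1$ disjointly supported translates of a fixed bump, scaled to a diameter of order $1/\ell$. Some linear combination $\chi$ of them, with $\|\chi\|_{L^2}=1$, satisfies the $\ell q$ linear conditions
\[
\langle p(s_l,\cdot,\nu)e_i,\partial_\nu z_h(s_l)\rangle_\Gamma=0,\qquad 1\le l\le\ell,\quad1\le i\le q .
\]
It also satisfies $\|\chi\|_{H^4}\le C\ell^4\le Ch^{-1/2}$.

The function $I_h$ vanishes at every $s_l$. It is holomorphic in a fixed annulus, where it is bounded by $Ch^{-2}\|\zeta_h\|_H$. Let $c_l$ be its Laurent coefficients and $r_1$ the radius of $\cC$. Averaging $(s-s_0)I_h(s)$ over the nodes gives
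\[
|c_{-1}|\le\sum_{l\ne0}|c_{l\ell-1}|\,r_1^{l\ell}\le Ce^{-\delta\ell}h^{-2}\|\zeta_h\|_H
\]
for a fixed $\delta>0$, by Cauchy's estimates. Now \eqref{e:key} gives $\|\zeta_h\|_H\le Ch^{1/2}+Ce^{-\delta\ell}h^{-2}\to0$. On the other hand \eqref{e:p3} gives $\|\zeta_h\|_H\ge C^{-1}-Ch^{1/2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of S5: bounded gains]
Suppose that $\omega_-<0$ and that \eqref{e:feedback} is stabilizing. Let $W$ and $\Psi$ come from the closed loop with $v=0$. Again $\Pi$ meets $\Sigma_b(\Gamma)$.

For $\delta>0$, the set $\Sigma_b(\Gamma)\cap\{\re s\ge\delta\}$ is closed by Lemma~\ref{l:half}, and it is bounded because $\hat n\to0$ at infinity. So we can choose $s_0\in\Sigma_b(\Gamma)\cap\Pi$ with maximal real part. In the half-plane $\Pi'=\{\re s>\re s_0\}$, Lemma~\ref{l:ell} shows that $Q(s)\colon D\to H$ is Fredholm. Thus $R(s)\in\cL(D',H)$ extends meromorphically to $\Pi'$.

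The function $\Lambda$ of \eqref{e:loop} extends holomorphically to $\Pi$. Indeed, for $w_0=0$ and $v=e^{-ct}v_0$ we have $\Lambda(s)v_0=(s+c)\hat u(s)$, and $v_0\mapsto u\in L^2$ is bounded by the closed graph theorem.

For large $\re s$, the closed loop equations give $\Psi=\Lambda(F_0+\hat F)R$ on $H$. By analytic continuation this holds in $\Pi'$ away from the poles of $R$. Since $\Psi$ is holomorphic, the maximum principle takes care of the poles, and
\begin{equation}\label{e:smooth}
\|\Psi(s)f\|_U\le C\|f\|_{D'},\qquad f\in H,
\end{equation}
uniformly on each compact subset of $\Pi'$.

We carry most of this gain across the line $\re s=\re s_0$. Fix a closed disc $|s-s_0|\le r_0$ inside $\Pi$, and consider the domain
\[
\{s:\ |s-s_0|<r_0,\ \re(s-s_0)<\varepsilon\}.
\]
For small $\varepsilon$, the harmonic measure of its straight side is at least $7/8$ at every point with $|s-s_0|\le\varepsilon/2$. On that side we have \eqref{e:smooth}, and on the arc we have $\|\Psi(s)f\|_U\le C\|f\|_H$. Since $\log\|\Psi(s)f\|_U$ is subharmonic and $\|f\|_{D'}\le C\|f\|_H$,
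\[
\|\Psi(s)f\|_U\le C\|f\|_{D'}^{7/8}\|f\|_H^{1/8},\qquad|s-s_0|\le\varepsilon/2 .
\]

Apply Lemma~\ref{l:packets} with a circle of radius less than $\varepsilon/2$ and a fixed $\chi\ne0$. By \eqref{e:p3}, $\|\Psi(s)\overline{\zeta_h}\|_U\le Ch^{7/4}$ on $\cC$. By \eqref{e:p2}, $|I_h|\le Ch^{1/4}$ there. So \eqref{e:key} forces $\|\zeta_h\|_H\to0$, contrary to \eqref{e:p3}.
\end{proof}

\section{Computation of the thresholds. Proofs of the corollaries}\label{s:ex}

We use the classical unique continuation theorem \cite[Section~17.2]{Ho} in the following form. Let $L$ be a scalar second order elliptic operator with smooth real principal part on a connected open set. A smooth function $Z$, possibly vector valued, which satisfies $|LZ|\le C(|Z|+|\nabla Z|)$ locally and vanishes on a nonempty open subset, vanishes identically.

Suppose that $s\in\Sigma_u\setminus\Sigma_e$, with a corresponding $z$. The extension of $z$ by zero across a small piece of $\Gamma_0$ solves the elliptic system $Q(s)z=0$. It is therefore smooth in the enlarged domain, and it vanishes on an open subset.

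\begin{proof}[Proof of Corollary~\ref{c:scalar}]
In a half-plane $\Pi_{\omega'}$ that does not meet $\Sigma_e$, the polynomial $\mu\mapsto p(s,x,\eta+\mu\nu)$ has degree two and no real root. For large $s$ it has one root on each side of the real axis, and by continuity this persists throughout $\Pi_{\omega'}$. The decaying solutions of the half-line equation are then the multiples of one exponential. Only the zero multiple vanishes at $\tau=0$. So $\Pi_{\omega'}\cap\Sigma_b(\Gamma)=\emptyset$, and $\omega_-=\omega_+$.

If $n=\kappa a$, then $p=(1+\hat\kappa)a$, which identifies $\Sigma_e$. For $s\notin\Sigma_e$, division by $1+\hat\kappa$ gives $Q(s)$ a real principal part. Unique continuation yields $\Sigma_u\subset\Sigma_e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lame}]
We have
\[
P(s)=Q(s)=s-\Delta-\nabla(\beta\dv\,\cdot\,),\qquad\beta=\frac{\mu^3}8,\qquad\mu=1+\frac{b(x)}{s+1}.
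\]
For $\re s>-1$, either $b(x)=0$ and $\mu=1$, or $\re\mu>1$.

\textbf{1.} Here $\det p=(1+\beta)|\xi|^{2d}$. The roots of $\mu^3=-8$ are $-2$ and $1\pm i\sqrt3$, so $\Sigma_e=\emptyset$.

\textbf{2.} If $Q(s)z=0$, then $\varphi=(1+\beta)\dv z$ satisfies
\[
\Delta\varphi=\frac{s\varphi}{1+\beta},\qquad\Delta z=sz-\nabla\Big(\frac{\beta\varphi}{1+\beta}\Big).
\]
Unique continuation for $Z=(z,\varphi)$ gives $\Sigma_u=\emptyset$.

\textbf{3.} Freeze $\beta$ at a boundary point. Let $|\eta|=1$, and let $w=e^{i\eta\cdot y}\phi(\tau)$ be a decaying solution of $\Delta w+\beta\nabla\dv w=0$ in $\tau>0$, with $\phi(0)=0$. Put $\mathsf e=e^{i\eta\cdot y-\tau}$. Since $1+\beta\ne0$, the function $\dv w$ is harmonic, so $\dv w=\alpha\mathsf e$ for some constant $\alpha$.

From $\Delta(\tau\nabla\mathsf e)=-2\nabla\mathsf e$ and the boundary condition we get $w=\frac12\alpha\beta\tau\nabla\mathsf e$. Its divergence is $-\frac12\alpha\beta\mathsf e$, so $\alpha(2+\beta)=0$. Conversely, $\tau\nabla\mathsf e$ is a solution when $\beta=-2$. Thus the half-line operator fails to be injective exactly when $\mu^3=-16$.

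The roots with $\re\mu>1$ are $\mu_\pm=2^{1/3}(1\pm i\sqrt3)$. Hence
\[
\Sigma_b(\Gamma')=\Big\{-1+\frac{b(x)}{\mu_\pm-1}:\ x\in\Gamma',\ b(x)>0\Big\},\qquad\re\frac1{\mu_\pm-1}=\vartheta .
\]
This gives the two formulas. The last assertions follow from $20\vartheta>1$ and Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
If $b$ is a constant in $(0,\frac12]$, the kernel in \eqref{e:lame} is positive, decreasing and convex. For $\Gamma_0=\Gamma$ one still has $\omega_-<\omega_+$.
\end{remark}

\begin{remark}\label{r:prony}
An exponential kernel can be treated beyond its own decay rate. Consider the scalar equation
\[
w_t=\Delta w+\dv\big(b(x)\,e^{-\delta t}*\nabla w\big),\qquad\delta>0,\quad0<b\in C^\infty(\overline\Omega).
\]
The finite cost condition holds for $\omega<\delta+\min b$, and fails for $\omega>\delta+\min b$.

To see this, take $c_1>\max(\omega,\delta+\max b)$ and put $q(s)=(s+\delta)/(s+c_1)$. Then $qP$ comes from an equation covered by Corollary~\ref{c:scalar}, with $\omega_N=c_1$ and $1+\hat\kappa=(s+\delta+b)/(s+c_1)$. Multiplication of the transforms by $q$ turns a finite cost pair of the new equation into one of the original equation.

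Conversely, suppose that the finite cost condition holds for the original equation. The corresponding functions $W/q$ and $\Psi/q$ satisfy \eqref{e:bezout} for the new equation in $\Pi_\omega\setminus\{-\delta\}$, by analytic continuation. The proof of Proposition~\ref{p:int} uses \eqref{e:bezout} only near $s_0$, so $-\delta-\min b\notin\Pi_\omega$.
\end{remark}

\appendix

\section{Two instrumental results}

Both results are known in substance, and we prove them in the form used above. We give $\fC$ the supremum norm, and $\fW$ the norm of the constant plus the $L^1$ norm of the kernel. In both classes the polynomials in $\lambda(s)=(s+c)^{-1}$ with operator coefficients are dense.

The first step of the next proof is the argument of Bochner--Phillips and Allan \cite{BP,Al}. The second is the usual homotopy argument for completing a right invertible row.

\begin{lemma}\label{l:completion}
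Let $\fA$ be $\fC$ or $\fW$, and let $Y$ be a separable Hilbert space. Let $T\in\fA$ take values in $\cL(H\oplus Y,H)$, with $T(\infty)=[I\ \ T_1]$. Suppose that $T(s)$ is onto whenever $\re s\ge0$. Then there is a polynomial $S$ in $\lambda$, with values in $\cL(H\oplus Y,Y)$ and $S(\infty)=[0\ \ I]$, such that $\binom TS$ is invertible in $\fA$.
\end{lemma}

\begin{proof}
\textbf{1.} We show that $T$ has a right inverse in $\fA$. Identify $H\oplus Y$ with $H$, so that $\fA$ is a unital Banach algebra. If there is no right inverse, then $T$ lies in a maximal right ideal $\mathcal J$, which is closed.

Multiplication by $\lambda$ is a bounded endomorphism of the simple module $\fA/\mathcal J$. Let $\lambda_0$ belong to its spectrum. By Schur's lemma, $(\lambda-\lambda_0)\fA\subset\mathcal J$. Then $\lambda-\lambda_0$ is not invertible in $\fA$, so $\lambda_0=\lambda(s_0)$ for some $s_0\in\overline\Pi\cup\{\infty\}$. By the density of the polynomials, $\mathcal J$ contains every function vanishing at $s_0$.

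Choose $R_0$ with $T(s_0)R_0=I$. Both $TR_0$ and $TR_0-I$ lie in $\mathcal J$, which is impossible. Hence $T\widetilde R=I$ for some $\widetilde R\in\fA$.

\textbf{2.} The translates $T_\sigma=T(\cdot+\sigma)$, $\sigma\in[0,\infty]$, form a continuous path in $\fA$. Their right inverses $\widetilde R_\sigma$ satisfy $\|\widetilde R_\sigma\|\le\|\widetilde R\|$. If $\|\widetilde R\|\,\|T_{\sigma'}-T_\sigma\|<1$, then $Z=I+\widetilde R_\sigma(T_{\sigma'}-T_\sigma)$ is invertible, $Z(\infty)=I$, and $T_\sigma Z=T_{\sigma'}$.

A finite product of such factors is an invertible $Z\in\fA$ with $Z(\infty)=I$ and $TZ=T(\infty)$. For $S'=[0\ \ I]Z^{-1}$ we have
\[
\binom T{S'}Z=\begin{pmatrix}I&T_1\\0&I\end{pmatrix},
\]
so $\binom T{S'}$ is invertible. Any polynomial $S$ close enough to $S'$, with the same value at infinity, has the required property.
\end{proof}

The second result is a special case of the factorization theory of Gohberg and Leiterer \cite{GL}.

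\begin{lemma}\label{l:factor}
Let $\Upsilon=I+\hat\varrho$ on $i\mathbb R$, where $e^{\varepsilon|t|}\varrho\in L^1(\mathbb R;\cL(U))$ for some $\varepsilon>0$. Suppose that $\Upsilon$ is self-adjoint and uniformly positive. Then there is an invertible $\Xi\in\fW$ with $\Xi(\infty)=I$ and $\Xi^*\Upsilon\Xi=I$ on $i\mathbb R$.
\end{lemma}

\begin{proof}
Put $\cK f(t)=\int_0^\infty\varrho(t-\sigma)f(\sigma)\,d\sigma$ for $t>0$. The operator $I+\cK$ is coercive on $L^2(0,\infty;U)$. After decreasing $\varepsilon$, it is also invertible on $L^2_\varepsilon(U)$.

Split $\varrho=\varrho_1+\varrho_2$, where $\|e^{\varepsilon|t|}\varrho_1\|_{L^1}<1$ and $\varrho_2$ is continuous with compact support. Split $\cK$ accordingly. The Neumann series $\cS=(I+\cK_1)^{-1}$ converges in $L^1$, $L^1_\varepsilon$ and $L^2_\varepsilon$, for vector and for operator valued functions.

Let $f=-\varrho|_{t>0}$ and $g=\cK_2\cS f$, so that $g\in(L^1_\varepsilon\cap L^2_\varepsilon)(\cL(U))$. For $e\in U$ set $y_e=(I+\cK)^{-1}(ge)\in L^2_\varepsilon(U)$. The operators $g_1(t)\colon e\mapsto(\cK_2y_e)(t)$ are norm continuous in $t$ and are $O(e^{-\varepsilon t})$. Moreover $y_e=\cS(g-g_1)e$. Therefore
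\[
x=\cS(f-g+g_1)\in L^1(0,\infty;\cL(U))
\]
satisfies $xe=\cS fe-y_e$, and so $(I+\cK)x=f$.

With $\Xi=I+\hat x$, this equation says that $\Upsilon\Xi=\Theta^*$ for some $\Theta\in\fW$ with $\Theta(\infty)=I$. The product $\Theta\Xi=\Xi^*\Upsilon\Xi$ belongs to $\fW$ and is self-adjoint on $i\mathbb R$. So its kernel vanishes, and $\Theta\Xi=I$. Since $\Xi(s)$ is invertible for large $s$, also $\Xi\Theta=I$ for large $s$, and hence everywhere.
\end{proof}

\end{document}
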